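# AN ELEMENTARY PROOF OF THE STATIONARY BOOTSTRAP'S VARIANCE EXPANSION

Claude

*Autonomous unpublished manuscript*

Nordman [*Ann. Statist.* **37** (2009) 359–370] used periodogram cumulants to show that the stationary and nonoverlapping block bootstrap estimators have equal variances to first order. This note gives a short, self-contained proof without Fourier analysis. The stationary bootstrap estimator, including its mean correction, is exactly a quadratic form whose rows have bounded variation. The leading term in the variance of such a form depends on the coefficients only through their sum of squares, which here reduces to a geometric series. The argument also weakens the covariance assumption, removes a logarithm from the block condition and gives a rate for the remainder.

**1. Introduction.** Block bootstraps estimate the variability of a time series statistic by resampling runs of consecutive observations. The runs have a fixed length $\ell$ in the nonoverlapping block bootstrap (NBB) of Carlstein [3] and the circular block bootstrap (CBB) of Politis and Romano [10]. In the stationary bootstrap (SB) of Politis and Romano [11], their lengths are geometric with mean $\ell$. Let $\hat\sigma^2_{\ell,SB}$ be the SB estimator of $\sigma_n^2\equiv n\operatorname{Var}(\bar X_n)$, computed from $n$ observations of a stationary series with spectral density $f$. Nordman [8], Theorem 1, established that

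$$
\operatorname{Var}(\hat\sigma^2_{\ell,SB})=2\{2\pi f(0)\}^2\,\frac{\ell}{n}+o(\ell/n), \tag{1}
$$

which is also the expansion for the NBB.

We know of two proofs of (1). That of Lahiri [6] uses conditioning and moment bounds for sums over random blocks, and it yields (1) after a sign correction given in [8], Remark 2. That of Nordman [8] splits off the mean correction and writes the rest of the estimator as an integral of the periodogram. It then approximates cumulants of Fourier transforms following Brillinger [2], controls several remainders with bounds of Dahlhaus [4], and shows that a spectral kernel concentrates at the origin. Standard theorems on lag window estimators do not apply directly, because the SB weights climb back toward 1 at lags near $n$.

The proof below never approximates the estimator. We write it as a single quadratic form, whose variance is, up to a cumulant term, a weighted sum of inner products between the coefficient array and its translates. Because the rows have bounded variation, a translation by one step hardly changes such an inner product. Only the squared norm of the array is then left to compute. The mean correction, the large lags and the ends of the sample need no separate probabilistic estimates. The tools are the definition of a fourth cumulant, the Cauchy–Schwarz inequality and dominated convergence.

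Several ingredients are classical. Expanding fourth moments and passing to the limit under a sum of covariances is the traditional approach to lag window estimators (Parzen [9]; Anderson [1], Chapter 9). General quadratic form estimators go back to Grenander and Rosenblatt [5], and Song and Schmeiser [12] used them to compare estimators of $\operatorname{Var}(\bar X_n)$. Leung and Chan [7] prove consistency of such forms under a condition on the increments of their rows. The circular expression for the SB estimator and its bias expansion are due to Politis and Romano [11]. Our contribution is to keep the SB estimator in this exact circular form and obtain (1) from one translation bound.

Section 2 derives the quadratic form and states the result. Section 3 deduces the result from a variance inequality, which is proved in Section 4. An Appendix, not needed for (1), recovers the auxiliary theorem of [8] on lag-weighted sums.

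**2. Variance and bias of the stationary bootstrap.**

2.1. *The estimator as a quadratic form.* Let $X_1,\ldots,X_n$ be observations of a real, strictly stationary process $\{X_t\}$, and write $\oplus$ for addition modulo $n$, with values in $\{1,\ldots,n\}$. Take $\ell>1$ and put $q=1-\ell^{-1}$. The SB places the data on a circle and joins independent blocks, each having a uniform starting point and an independent geometric length with mean $\ell$. The first $n$ values $X_1^*,\ldots,X_n^*$ form the resample, and $\hat\sigma^2_{\ell,SB}\equiv n\operatorname{Var}_*(\bar X_n^*)$, where the subscript denotes conditioning on the data. Adding a constant to the data does not change this estimator, so we assume $\mathrm EX_t=0$ throughout.

Since the geometric law is memoryless, the resampled index starts uniformly and at each step either advances by one, with probability $q$, or is redrawn uniformly. Hence each $X_i^*$ has a uniform index and mean $\bar X_n$. With probability $q^k$ there is no redraw between $X_i^*$ and $X_{i+k}^*$, and otherwise these two values are independent. Thus

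$$
\operatorname{Cov}_*(X_i^*,X_{i+k}^*)=q^k\hat r_{\rm cir}(k),\qquad \hat r_{\rm cir}(k)\equiv\frac1n\sum_{s=1}^nX_sX_{s\oplus k}-\bar X_n^2 .
$$

Summing over pairs gives the formula of [11], Lemma 1:

$$
\hat\sigma^2_{\ell,SB}=\sum_{|k|<n}b_{|k|}\,\hat r_{\rm cir}(k),\qquad b_k\equiv(1-k/n)_+\,q^k,\quad k\ge0. \tag{2}
$$

If $s\ne t$, the equation $t=s\oplus k$ has two solutions with $|k|<n$, whose absolute values are $|s-t|$ and $n-|s-t|$. If $s=t$, the only solution is $k=0$. As $b_n=0$, we obtain

$$
\hat\sigma^2_{\ell,SB}=\frac1n\sum_{s,t=1}^n\Big(h_{|s-t|}-\frac cn\Big)X_sX_t, \tag{3}
$$

where

$$
h_k\equiv b_k+b_{n-k},\qquad c\equiv\sum_{|k|<n}b_{|k|}=\sum_{k=0}^{n-1}h_k\le2\ell .
$$

2.2. *The expansions.* Let $r(k)=\operatorname{Cov}(X_0,X_k)$ and $\sigma_\infty^2=\sum_{k\in\mathbb Z}r(k)=2\pi f(0)$, and let cu denote a joint cumulant. We use the conditions

$$
\text{A.0: }\sum_{k\in\mathbb Z}|r(k)|<\infty;\qquad\qquad \text{A.1: }\sum_{k\in\mathbb Z}(1+|k|)|r(k)|<\infty;
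$$

$$
\text{A.2: }\mathrm EX_0^4<\infty\quad\text{and}\quad\kappa\equiv\sum_{t_1,t_2,t_3\in\mathbb Z}|\mathrm{cu}(X_0,X_{t_1},X_{t_2},X_{t_3})|<\infty .
$$

THEOREM 1. (i) *If* A.0 *and* A.2 *hold and $\ell^{-1}+\ell/n\to0$ as $n\to\infty$, then* (1) *holds. If* A.1 *also holds, the remainder in* (1) *is $O(n^{-1}+\ell^2/n^2)$.*

(ii) *If* A.1 *holds and $\ell^{-1}+\ell^2/n\to0$ as $n\to\infty$, then*

$$
\mathrm E(\hat\sigma^2_{\ell,SB})-\sigma_n^2=-\frac G\ell+o(1/\ell),\qquad G=\sum_{k\in\mathbb Z}|k|r(k).
$$

REMARK 1. This contains Theorem 1 of [8], where the variance expansion is obtained under A.1, A.2, $\ell\to\infty$ and $\ell\log n/n\to0$. The bias statement is the same as there. The case $f(0)=0$ is allowed.

**3. A variance inequality for quadratic forms.** Let $w=w_n:\mathbb Z^2\to[-1,1]$ be symmetric and vanish outside $\{1,\ldots,n\}^2$. Define

$$
T_n\equiv\frac1n\sum_{s,t}w(s,t)X_sX_t,\qquad L_n\equiv\frac1n\sum_{s,t}w(s,t)^2,
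$$

where sums without limits run over $\mathbb Z$. For Gaussian white noise with variance $\sigma_\infty^2$, one has $n\operatorname{Var}(T_n)=2\sigma_\infty^4L_n$ exactly. The next result bounds the error of this formula for a dependent series.

THEOREM 2. *Assume* A.0 *and* A.2, *and suppose that $\sum_t|w(s,t+1)-w(s,t)|\le V$ for every $s$. Then*

$$
\big|n\operatorname{Var}(T_n)-2\sigma_\infty^4L_n\big|\le\kappa+2\sum_{u,v}|r(u)r(v)|\min\{V(|u|+|v|),\,2L_n\}. \tag{4}
$$

*For fixed $V$, the right side is $o(L_n)$ if $L_n\to\infty$, and it is $O(1)$ under* A.1.

PROOF OF THEOREM 1. (i) By (3), $\hat\sigma^2_{\ell,SB}=T_n$ with $w(s,t)=h_{|s-t|}-c/n$ for $1\le s,t\le n$. We have $0\le h_k\le(1-k/n)+k/n=1$, and $c/n$ is the average of $h_0,\ldots,h_{n-1}$, so $|w|\le1$. As functions of $t\in\{1,\ldots,n\}$, both $b_{|s-t|}$ and $b_{n-|s-t|}$ take values in $[0,1]$ and are monotone on each side of $s$. Each therefore has variation at most 2. Allowing for the jumps at the two ends of a row, we may take $V=6$.

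It remains to find $L_n$. Since $h_k=h_{n-k}$, each row is a cyclic rearrangement of the numbers $h_k-c/n$, $0\le k<n$. Hence

$$
L_n=\sum_{k=0}^{n-1}h_k^2-\frac{c^2}n=\sum_kb_{|k|}^2+2\sum_{k=0}^{n-1}b_kb_{n-k}-\frac{c^2}n .
$$

The definition of $b_k$ gives $0\le q^{2k}-b_k^2\le2kq^k/n$ for $k\ge0$, and $0\le b_kb_{n-k}\le kq^k/n$ for $0\le k<n$. As $\sum_{k\ge0}kq^k\le\ell^2$ and $c\le2\ell$,

$$
L_n=\sum_kq^{2|k|}+O(\ell^2/n)=\ell-\frac q{1+q}+O(\ell^2/n). \tag{5}
$$

In particular, $L_n/\ell\to1$ and $L_n\to\infty$. Both claims in (i) follow from (5) and Theorem 2.

(ii) Take expectations in (3) and subtract $\sigma_n^2=\sum_{|k|<n}(1-|k|/n)r(k)$. Since $|h_k-q^k|=(k/n)|q^{n-k}-q^k|\le k/n$ and $c\le2\ell$, condition A.1 gives

$$
\ell\{\mathrm E(\hat\sigma^2_{\ell,SB})-\sigma_n^2\}=-\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\,\ell(1-q^{|k|})\,r(k)+O(\ell^2/n).
$$

For each $k\ge1$, the factor $\ell(1-q^k)=1+q+\cdots+q^{k-1}$ lies in $[0,k]$ and tends to $k$. By dominated convergence, the right side tends to $-G$. □

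REMARK 2. Theorem 2 also explains the agreement with the NBB. For integer $\ell$, divide the first $m=\ell\lfloor n/\ell\rfloor$ observations into consecutive blocks of length $\ell$. The NBB estimator is $\ell$ times the empirical variance of the block means. It equals $T_m$ with

$$
w(s,t)=\mathbf 1\{s\text{ and }t\text{ lie in the same block}\}-\ell/m,\qquad1\le s,t\le m .
$$

Here we may take $V=4$, and $L_m=\ell-\ell^2/m$. So the NBB estimator satisfies (1) under the conditions of Theorem 1(i). The two variances agree because a row of $\ell$ ones and the geometric row $(q^{|k|})_{k\in\mathbb Z}$ have sums of squares that differ by less than $1/2$.

REMARK 3. The CBB estimator with integer $\ell\le n/2$ is (2) with $b_k=(1-k/\ell)_+$. Again (3) holds, $|w|\le1$ and $V=6$. Now $c=\ell$ and $b_kb_{n-k}=0$, so $L_n=2\ell/3+1/(3\ell)-\ell^2/n$. This gives the known constant $4/3$ in place of the 2 in (1).

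**4. Proof of Theorem 2.** For variables with mean zero, the definition of the fourth cumulant reads

$$
\operatorname{Cov}(X_sX_t,X_{s'}X_{t'})=r(s'-s)r(t'-t)+r(t'-s)r(s'-t)+\mathrm{cu}(X_s,X_t,X_{s'},X_{t'}).
$$

Multiply by $w(s,t)w(s',t')/n$ and sum over all four indices. The first two terms contribute equally, because $w$ is symmetric. For each of the $n$ values of $s$, the absolute cumulants sum to at most $\kappa$. Writing $s'=s+u$ and $t'=t+v$, we get

$$
\Big|n\operatorname{Var}(T_n)-2\sum_{u,v}r(u)r(v)g(u,v)\Big|\le\kappa, \tag{6}
$$

where

$$
g(u,v)\equiv\frac1n\sum_{s,t}w(s,t)w(s+u,t+v).
$$

Now $g(0,0)=L_n$, and $|g(u,v)|\le L_n$ by the Cauchy–Schwarz inequality. Since $|w|\le1$ and at most $n$ rows are nonzero,

$$
|g(u,v+1)-g(u,v)|\le\frac1n\sum_{s,t}|w(s,t+1)-w(s,t)|\le V .
$$

The same bound holds for a step in $u$, as $g(u,v)=g(v,u)$. Therefore

$$
|g(u,v)-L_n|\le\min\{V(|u|+|v|),\,2L_n\}.
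$$

Together with (6) and $\sum_{u,v}r(u)r(v)=\sigma_\infty^4$, this proves (4).

After division by $L_n$, each summand in (4) is at most $2|r(u)r(v)|$ and tends to zero as $L_n\to\infty$. Dominated convergence then gives the bound $o(L_n)$. Under A.1, the sum is at most $V\sum_{u,v}(|u|+|v|)|r(u)r(v)|<\infty$. □

**Appendix: Lag-weighted sums.** The proof of Theorem 1 is complete. We add that (6), whose derivation did not use bounded variation, also yields Theorem 2 of [8]. By scaling, (6) and the bound $|g|\le L_n$ apply to all uniformly bounded symmetric arrays, with $O(1)$ in place of $\kappa$.

Let $S_n=\sum_{k=0}^{n-1}a_k\hat r(k)$, where $\hat r(k)=n^{-1}\sum_{t=1}^{n-k}(X_t-\bar X_n)(X_{t+k}-\bar X_n)$ and the weights $a_k=a_{k,n}$ are uniformly bounded. Put $\beta_k=(1-k/n)a_k$ for $1\le k<n$, and $\beta_k=0$ otherwise. Let $\gamma(d)=\sum_ur(u)r(u+d)$ and $A_n=\sum_k\beta_k^2$, and define

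$$
M_n=\frac1n\sum_{j,k}\beta_j\beta_k\gamma(j-k),\qquad B_n=\frac1n+\frac1{n^2}\Big(\sum_{k=1}^{n-1}|a_k|\Big)^2+\frac1{n^2}\sum_kk|\beta_k| .
$$

PROPOSITION 1. *Under* A.1 *and* A.2,

$$
\operatorname{Var}(S_n)=M_n+O\big((A_nB_n/n)^{1/2}+B_n\big).
$$

*If also $\sup_n\sum_{k=2}^{n-1}|a_k-a_{k-1}|<\infty$, then $nM_n=\sigma_\infty^4A_n+O(1)$.*

By Parseval's identity, $M_n=(2\pi/n)\int_{-\pi}^{\pi}|\sum_k\beta_ke^{-\imath k\omega}|^2f^2(\omega)\,d\omega$, which is the leading term in [8]. The proposition therefore gives both parts of Theorem 2 there, without the factor $\log n$ in the middle term of $B_n$.

PROOF. The sequence $\gamma$ is even, has sum $\sigma_\infty^4$ and satisfies $\sum_d(1+|d|)|\gamma(d)|<\infty$. Put $\alpha_k=a_{|k|}/2$ for $0<|k|<n$, and $\alpha_k=0$ otherwise. Let $T_n$ be the form with matrix $W=(\alpha_{t-s})_{s,t=1}^n$. Translation by $(u,v)$ moves at most $n(|u|+|v|)$ points out of $\{1,\ldots,n\}^2$, so

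$$
g(u,v)=\sum_k(1-|k|/n)\alpha_k\alpha_{k+v-u}+O(|u|+|v|).
$$

There are at most $|v-u|$ terms in which $k$ and $k+v-u$ have opposite signs, and we absorb them in the error. Then (6) gives

$$
n\operatorname{Var}(T_n)=\sum_{j,k=1}^{n-1}a_j\beta_k\gamma(j-k)+O(1).
$$

Since $a_j-\beta_j=O((k+|j-k|)/n)$, it follows that $\operatorname{Var}(T_n)=M_n+O(B_n)$.

With $P=I-n^{-1}\mathbf 1\mathbf 1'$, the difference $S_n-T_n$ is the form with matrix

$$
P(W+a_0I)P-W=a_0P-(I-P)WP-W(I-P).
$$

This matrix is symmetric with uniformly bounded entries. Its Frobenius norm is at most $|a_0|\sqrt n+2\sum_{k=1}^{n-1}|a_k|$, because $P$ is an orthogonal projection, $I-P$ has Frobenius norm 1, and $W$ has operator norm at most $\sum_{k=1}^{n-1}|a_k|$. Applying (6) and $|g|\le L_n$ to this matrix gives $\operatorname{Var}(S_n-T_n)=O(B_n)$. As $M_n=O(A_n/n)$, the Cauchy–Schwarz inequality proves the first claim.

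Under the additional condition, $(\beta_k)_{k\in\mathbb Z}$ has uniformly bounded variation, so $\sum_k\beta_k\beta_{k+d}=A_n+O(|d|)$. Multiplying by $\gamma(d)$ and summing over $d$ proves the second claim. □
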